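# Limits of Subgraph Join Conditions in Cubic and Higher-Order Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgraph join condition certifies that nodes of a set $H$ share a cluster in an optimal correlation clustering. It compares the cost of splitting $H$ with the attraction across the boundary of $H$. Stein, Andres and Di Gregorio state that, for cubic costs satisfying a hypothesis inside $H$, only splits into two parts matter. Here, we refute this statement with four nodes. Under their hypothesis, extended to any order $k\ge3$, we prove that bipartitions lose a factor of exactly $2$ for joining a pair and $4/3$ for joining all of $H$. We then classify the complexity of the exact conditions for a given set $H$. For costs composed from any fixed finite set of local patterns that includes the attractive edge, each condition is either decidable in polynomial time or coNP-complete, by an explicit criterion. This yields sharp thresholds for the repulsion that can be admitted inside $H$.

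## 1 Introduction

We consider the task of partitioning a set of nodes when small groups of nodes are rewarded or penalized for sharing a cluster.

**Definition 1** Let $k\ge2$, let $V$ be a finite set, and let $c_e\in\mathbb Q$ for every $e\subseteq V$ with $2\le|e|\le k$. *Correlation clustering of order $k$* asks for a partition $\Pi$ of $V$ that minimizes
$$\sum_{U\in\Pi}\ \sum_{e\subseteq U}c_e .$$

The problem is *linear* for $k=2$ and *cubic* for $k=3$. Negative costs are attractive, positive costs are repulsive, and $c^\pm=\max\{0,\pm c\}$. Costs on the cliques of a general graph are covered by setting all other costs to zero. Indeed, splitting clusters into connected components then changes neither the objective nor the set of joined edges.

Stein et al. (2025) give two partial optimality conditions for an arbitrary subset $H\subseteq V$ of a cubic instance. Their Proposition 18 joins one pair in $H$, and their Proposition 21 joins all of $H$. They leave open whether the latter can be decided efficiently and whether their conditions transfer to higher orders. What they implement for large $H$ is Corollary 22, which requires all costs inside $H$ to be non-positive. It is the only effective join condition in their experiments.

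In this article, we determine how far these conditions can be taken when $H$ contains repulsive costs.

Firstly, we show that Proposition 18 is false (Example 1). Its conclusion holds, in every order, if the attraction across the boundary is doubled, and no smaller factor is valid for $k\ge3$ (Proposition 3). At every fixed factor strictly between $1$ and $2$, it is NP-hard to tell whether the join is correct, even if the hypothesis holds and the values of all bipartitions are known (Proposition 10).

Secondly, under the same hypothesis, partitions into at most $k$ clusters suffice for joining all of $H$ (Proposition 4). For joining one pair, no bounded number of clusters suffices (Example 2).

Thirdly, we prove complexity dichotomies for the exact forms of both conditions, with $H$ given. They cover every finite set of cost patterns that includes the attractive edge (Propositions 8 and 9). For example, fix rational $\eta,\zeta\ge0$ and replace the sign restriction on cubic costs by the weaker requirement
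$$c_{pq}+\zeta\sum_{v\in H\setminus\{p,q\}}c^+_{pqv}\ \le\ \eta\sum_{v\in H\setminus\{p,q\}}c^-_{pqv}\qquad\text{for all pairs }pq\subseteq H .$$
Then Corollary 11 gives the following classification.

| Exact condition for joining | Polynomial time if | Otherwise |
|---|---|---|
| all of $H$ | $\eta<1/3$ and $\zeta\ge1/2$ | coNP-complete |
| one pair in $H$ | $\eta=0$ and $\zeta\ge1/2$ | coNP-complete |

## 2 Related Work

The subgraph condition for linear costs is Theorem 2 of Lange et al. (2019). Its cubic version is stated for complete graphs by Stein et al. (2023, Proposition 4.7) and for general graphs by Stein et al. (2025, Proposition 18). Our counterexample applies to both cubic statements and does not affect the linear one. Averaging over bipartitions, as in our Proposition 3, is an idea from this line of work.

Our dichotomies concern valued constraint satisfaction. The closest result is by Fulla et al. (2018), who classify minimization over non-constant Boolean assignments, that is, over bipartitions. We take two ideas from them: enumerating near-minimum cuts of an approximating instance, and reducing from the minimum distance of a code. Matl and Živný (2019) extend their tractable class to fixed finite domains. In our setting the number of clusters is free, and this changes the answer. For $\eta=1/3$ and $\zeta=1/2$ above, the restriction to bipartitions is an ordinary minimum cut problem, yet the condition is coNP-complete.

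Bodirsky et al. (2024) classify minimization over all partitions, including the one with a single cluster. That problem is trivial for the non-negative patterns that are our main concern. Osipov and Wahlström (2023) study the minimization of violated equality constraints, also with constants. The role of submodularity in Proposition 9 is known from the Boolean case (Cohen et al., 2006). The constraints in Proposition 10 are those of the no-rainbow problem (Zhuk, 2021).

## 3 Preliminaries

Fix $H\subseteq V$ with $|H|\ge2$. A partition is *trivial* if it has one cluster and *discrete* if all its clusters are singletons. For a partition $\Pi$ of $H$ and $e\subseteq H$, let $m_e$ be the number of clusters that meet $e$. The *loss* of $\Pi$ and the *boundary attraction* of $H$ are
$$F(\Pi)=-\sum_{e\subseteq H:\ m_e\ge2}c_e ,\qquad\beta=\sum_{e:\ e\cap H\ne\emptyset,\ e\not\subseteq H}c_e^- .$$
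We write $f(U)=F(\{U,H\setminus U\})$, with $f(\emptyset)=f(H)=0$.

Let $\mu$ be the minimum of $F$ over non-trivial partitions, and $\mu_{ij}$ its minimum over partitions that separate $i$ and $j$. Let $\lambda$ and $\lambda_{ij}$ be the corresponding minima over bipartitions. Finally, let $d_{pq}(\Pi)\in\{0,1\}$ indicate that $p$ and $q$ are separated.

**Lemma 2** (a) If $\mu_{ij}\ge\beta$, some optimal solution joins $i$ and $j$. If $\mu\ge\beta$, some optimal solution has $H$ inside one cluster.

(b) Let $b\ge0$ and $V=H\cup\{u\}$. Let $c_{ui}=-b$ and $c_{uj}=b$, and let all other costs involving $u$ be zero. Then $\beta=b$, and the restrictions of the optimal solutions to $H$ are the minimizers of $F-b\,d_{ij}$.

**Proof** (a) Take an optimal solution without the stated property, and let $\Pi$ be its restriction to $H$. Remove the nodes of $H$ from their clusters and make $H$ a new cluster. The cost inside $H$ falls by $F(\Pi)\ge\beta$. The cost across the boundary rises by at most $\beta$, and nothing else changes.

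(b) The best placement of $u$ contributes $-b$ if $i$ and $j$ are separated, and $0$ otherwise. ∎

We call $\mu_{ij}\ge\beta$ and $\mu\ge\beta$ the *exact conditions*. By (b), they are the strongest valid conditions that depend only on $\beta$ and the costs inside $H$. For the first, this assumes $F\ge0$. For the second, apply (b) to a pair separated by a partition attaining $\mu$.

For a connected subgraph, $\mu\ge\beta$ is Proposition 21 of Stein et al. (2025) with the boundary term estimated as in their Corollary 22. If the boundary consists of one attractive edge, the two conditions coincide. Our hardness results for $\mu\ge\beta$ with cubic costs therefore apply to their Proposition 21.

For cubic costs, let $r_{uvw}(\Pi)\in\{0,1\}$ indicate that $u,v,w$ lie in three different clusters. Then
$$r_{uvw}=d_{uv}+d_{uw}+d_{vw}-2\,[m_{uvw}\ge2].\tag{1}$$
Hence, cubic loss functions are precisely the linear combinations of the functions $d$ and $r$.

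We use two known algorithms.

- For fixed $\rho$, a graph with non-negative weights and minimum cut weight $\ell^*>0$ has polynomially many cuts of weight at most $\rho\ell^*$, and they can be listed in polynomial time (Karger and Stein, 1996; Nagamochi et al., 1997).
- Submodular functions can be minimized in polynomial time (Grötschel et al., 1981).

We also use the NP-completeness of the decision versions of four problems:

- maximum cut (Garey et al., 1976);
- three-terminal cut, which asks for the fewest edges whose removal separates three given nodes pairwise (Dahlhaus et al., 1994);
- minimum distance, which asks for the least weight of a non-zero solution of a homogeneous linear system over $\mathbb F_2$ (Vardy, 1997);
- 2-coloring a 3-uniform hypergraph without monochromatic hyperedges (Schaefer, 1978).

## 4 Partial Optimality Conditions

In this section, we ask how many clusters must be examined to evaluate the exact conditions. Define
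$$\Psi(\Pi)=-\sum_{e\subseteq H:\ m_e\ge2}2^{\,2-m_e}c_e ,$$
and call $H$ *cohesive* if $\Psi(\Pi)\ge0$ for all partitions $\Pi$ of $H$.

For $k=2$, this is the hypothesis of Lange et al. (2019). For $k=3$, Lemma 17 of Stein et al. (2025) shows that $\Psi=-\phi_{c'}$ in their notation. Their Proposition 18 thus asserts that some optimal solution joins $i$ and $j$ whenever $H$ is cohesive and $\lambda_{ij}\ge\beta$.

For cubic costs, passing from $F$ to $\Psi$ replaces $[m_{uvw}\ge2]$ by $[m_{uvw}\ge2]-r_{uvw}/2$. By (1), this keeps the coefficient of every $d$ and doubles the coefficient of every $r$.

### 4.1 Conditions on Bipartitions

**Example 1** Let $H=\{i,j,v\}$ and $V=H\cup\{u\}$, with the non-zero costs
$$c_{ij}=-1,\quad c_{iv}=c_{jv}=1,\quad c_{ijv}=-2,\quad c_{ui}=-\tfrac32,\quad c_{uj}=\tfrac32 .$$
Then $F=2d_{ij}-r_{ijv}$ and $\Psi=2d_{ij}-2r_{ijv}\ge0$. So $H$ is cohesive, and $\lambda_{ij}=2>\tfrac32=\beta$. Every solution that joins $i$ and $j$ costs at least $-1$. However, $\{\{i,u\},\{j\},\{v\}\}$ costs $-\tfrac32$. No optimal solution joins $i$ and $j$.

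The gap in the proof of Proposition 18 is as follows. In the notation used there, the sum $W$ omits the triples that meet $U_1$, $U_2$ and a third cluster. It is equated with a multiple of $\phi_{c'}$ at the partition in which $U_1$ and $U_2$ are merged, and that value does count these triples.

The two special cases that Stein et al. (2025) implement remain valid, so their experiments are unaffected. Their Corollary 19 has $|H|=2$. Their Corollary 20 assumes $c_{iv}+c_{jv}\le0$, in our notation. The discrete partition has loss $f(\{i\})-c_{jv}=f(\{j\})-c_{iv}$, which is then at least $\lambda_{ij}$.

The next proposition repairs the condition and transfers it to every order.

**Proposition 3** Let $H$ be cohesive, for any order $k$. Then
$$F\ge0,\qquad\mu_{ij}\ge\tfrac12\lambda_{ij},\qquad\mu\ge\tfrac34\lambda .$$
Hence, $\lambda_{ij}\ge2\beta$ certifies joining $i$ and $j$, and $\lambda\ge\frac43\beta$ certifies joining $H$. For $k\ge3$, neither factor can be lowered.

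**Proof** On bipartitions, $F=\Psi$, so $f\ge0$. Given $\Pi$, select each cluster independently with probability $\frac12$, and let $U$ be the union of the selected clusters. A set $e$ is split by $U$ with probability $1-2^{1-m_e}$. Therefore,
$$F(\Pi)=\mathbb E f(U)+\tfrac12\Psi(\Pi)\ \ge\ \mathbb E f(U)\ \ge\ 0 .$$
If $\Pi$ separates $i$ and $j$, then $U$ does so with probability $\frac12$. If $|\Pi|\ge3$, then $U\notin\{\emptyset,H\}$ with probability at least $\frac34$. If $|\Pi|=2$, then $F(\Pi)\ge\lambda$. This proves the inequalities, and Lemma 2(a) gives the certificates.

In Example 1, $\mu_{ij}=1$ and $\lambda_{ij}=2$. Three nodes with all pair costs $1$ and triple cost $-6$ form a cohesive set with $\mu=3$ and $\lambda=4$. By Lemma 2(b), no smaller factors are valid. ∎

The loss cannot be avoided by replacing the weight $\frac12$ of triples with $m_e=3$ by another number $\theta\le1$. The function $F=(3-2\theta)d_{ij}-r_{ijv}$ satisfies the resulting hypothesis, and it has $\mu_{ij}=2-2\theta$ and $\lambda_{ij}=3-2\theta$.

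### 4.2 Conditions on Partitions into More Clusters

For joining all of $H$, the loss disappears once $k$ clusters are admitted.

**Proposition 4** If $H$ is cohesive and the order is $k$, then $\mu$ is attained by a partition into at most $k$ clusters. For every $k\ge3$, there is a cohesive set for which $k$ clusters are necessary.

**Proof** Let $\Pi$ have $m>k$ clusters. Choose $S\subseteq\Pi$ uniformly among the subsets with $|S|\equiv m-1\pmod2$, and let $\Pi_S$ arise by merging the clusters in $S$. Any $t\le m-1$ given clusters all belong to $S$ with probability $2^{-t}$. Since $m_e\le k\le m-1$,
$$\mathbb E\,[F(\Pi)-F(\Pi_S)]=-\sum_{e\subseteq H:\ m_e\ge2}2^{-m_e}c_e=\tfrac14\Psi(\Pi)\ge0 .$$
The difference is zero if $|S|\le1$. The event $|S|=m-1\ge2$ has positive probability, and $|S|=m$ is impossible. Thus, $F(\Pi_S)\le F(\Pi)$ for some $S$ with $2\le|S|\le m-1$. This partition is non-trivial and has fewer clusters. Repeating the step proves the first claim.

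For the second claim, let $|H|=k$ and $c_H=-1$, and give every pair the cost $2^{2-k}/\binom k2$. Then $H$ is cohesive, and only the discrete partition attains $\mu$. ∎

For joining one pair, there is no such bound, even for cubic costs.

**Example 2** On $H=\{i,j,v_1,\dots,v_n\}$, let
$$F=\sum_a\big(2d_{ij}-r_{ijv_a}\big)+\frac1{n^2}\sum_{a<a'}\big(d_{iv_a}+d_{iv_{a'}}-r_{iv_av_{a'}}\big).$$
Each bracket stays non-negative when $r$ is doubled, so $H$ is cohesive. The first part of $F$ is an integer, and the second lies in $[0,1)$. A partition attaining $\mu_{ij}$ therefore minimizes the first part, which means that no $v_a$ is joined to $i$ or $j$. Subject to this, the second part is minimal only if the $v_a$ are pairwise separated. So $\mu_{ij}$ is attained only with $n+2$ clusters.

## 5 Deciding Partial Optimality Efficiently

We now turn to the complexity of the exact conditions. Cohesiveness is not assumed unless stated. The sign restriction of Stein et al. (2025) says that $F$ is a non-negative combination of the functions $[m_e\ge2]$. We admit arbitrary building blocks instead.

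**Definition 5** A *pattern* of arity $s$ is a rational-valued function $\gamma$ on the partitions of $[s]=\{1,\dots,s\}$ that vanishes on the trivial partition. We write $\gamma(X)=\gamma(\{X,[s]\setminus X\})$, with $\gamma(\emptyset)=\gamma([s])=0$.

Let $\Gamma$ be a finite set of patterns containing the attractive edge $d_{12}$. A *$\Gamma$-instance* is a function $F$ on the partitions of a set $H$, given as a sum of terms. Each term applies a pattern of $\Gamma$ to a tuple of nodes, possibly with repetitions, and has a non-negative rational weight. Given such an instance and $b\ge0$, the problem $\mathrm{Subset}(\Gamma)$ asks whether $\mu\ge b$. Given also $i$ and $j$, the problem $\mathrm{Pair}(\Gamma)$ asks whether $\mu_{ij}\ge b$.

Both problems are in coNP. The loss function of any costs on $s$ nodes is a pattern.

### 5.1 Joining a Subset

**Definition 6** A partition $Z$ of $[s]$ is *free* for $\gamma$ if $\gamma(Z)=0$. Two arguments are *tied* if no free partition separates them. The pattern $\gamma$ is *tame* if $\gamma\ge0$ and every bipartition that separates no tied pair is free.

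Call a pattern *available* if it is the function $F$ of some $\Gamma$-instance on $[s]$. Lemma 7 lists the sources of hardness needed for Proposition 8. Its proof is in Appendix A.

**Lemma 7** $\mathrm{Subset}(\Gamma)$ is coNP-hard if some available pattern $\gamma\ge0$ has one of the following properties.

- **(H1)** $s\ge3$, the discrete partition is free, and there are distinct pairs $P,Q\subseteq[s]$ such that every free partition joining $P$ joins $Q$.
- **(H2)** $s=4$, and the free partitions are exactly $1234$, $12|34$ and $13|24$.
- **(H3)** $s=4$, and the free partitions are exactly $1234$, $12|34$, $13|24$ and $14|23$.
- **(H4)** $s=3$, and the free partitions are exactly $123$, $12|3$ and $13|2$.

**Proposition 8** Let $\Gamma$ be a finite set of patterns containing $d_{12}$. If all its patterns are tame, then $\mu$ can be computed in polynomial time. Otherwise, $\mathrm{Subset}(\Gamma)$ is coNP-complete.

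**Proof** *Algorithm.* Let $\ell_\gamma(Z)$ count the tied pairs separated by $Z$. For a tame pattern, $\ell_\gamma(Z)>0$ implies $\gamma(Z)>0$, and the converse holds for bipartitions. Hence, there are constants $0<a\le a'$, depending only on $\Gamma$, such that $\gamma\ge a\ell_\gamma$ on all partitions and $\gamma\le a'\ell_\gamma$ on bipartitions.

Replace $\gamma$ by $\ell_\gamma$ in every term. The resulting function $L$ is the weight of the edges between clusters in a graph on $H$ with non-negative weights. It satisfies $F\ge aL$ everywhere and $F\le a'L$ on bipartitions. If $\ell^*$ is the minimum cut weight of this graph, then $0\le\mu\le a'\ell^*$. We may thus assume $\ell^*>0$.

Let $\Pi$ attain $\mu$, and put $\rho=2a'/a$. Then
$$\sum_{U\in\Pi}L(\{U,H\setminus U\})=2L(\Pi)\le\rho\ell^* .$$
So $\Pi$ has at most $\rho$ clusters, each a side of a cut of weight at most $\rho\ell^*$. We list these cuts and evaluate $F$ on every partition formed by at most $\rho$ of their sides.

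*Hardness.* Let $\gamma$ be an available pattern that is not tame and has the least arity $s$. Let $D$ be the discrete partition of $[s]$. For any $Z\ne D$, identifying the arguments within each cluster of $Z$ yields an available pattern $\gamma/Z$ of smaller arity, which is therefore tame.

Firstly, suppose that $\gamma$ takes a negative value. Then it does so only at $D$. If $s=2$, then $-d_{12}$ is available, and $d_{12}+d_{13}-d_{23}$ satisfies (H4). If $s\ge3$, add the positive multiple of $\sum_{p<q}d_{pq}$ that makes $D$ free. The result is positive on all other non-trivial partitions and satisfies (H1).

Secondly, suppose that $\gamma\ge0$. No two arguments are tied. Otherwise, identifying them would preserve all free partitions and the bipartition that violates tameness. As some bipartition is not free, it follows that $s\ge3$. Moreover, tameness of $\gamma/Z$ gives the following rule.

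> (∗) Let $Z\ne D$. If any two clusters of $Z$ are separated by some free coarsening of $Z$, then all bipartitions that coarsen $Z$ are free. In particular, this applies if $Z$ is free.

Assume that some pair $Q$ is separated by no free bipartition. Some free partition separates $Q$, and by (∗) only $D$ can do so. Then (H1) holds with any pair $P\ne Q$.

Otherwise, the sets $X$ with $\gamma(X)=0$ separate all pairs, and they are closed under complement. If they were closed under intersection, they would comprise all subsets of $[s]$. So there are $X,Y$ with
$$\gamma(X)=\gamma(Y)=0<\gamma(X\cap Y).$$
The sets $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ are non-empty. By (∗), the common refinement of the two bipartitions is $D$. Thus, $s\in\{3,4\}$, and we may assume $X=\{1,2\}$, $Y=\{1,3\}$ and $\gamma(\{1\})>0$.

Let $s=3$. If $D$ is free, then (H1) holds with $P=23$ and $Q=12$. If not, (H4) holds.

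Let $s=4$. Suppose $\gamma(\{p\})=0$, and let $q$ be the partner of $p$ in $12|34$ or in $13|24$. Applying (∗) to the partition into $\{p\}$, $\{q\}$ and the rest gives $\gamma(\{q\})=0$. At most two such steps lead to $\gamma(\{1\})=0$, a contradiction. So no bipartition with a singleton is free, and by (∗) no partition into three clusters is free. If $D$ is free, then (H1) holds with $P=12$ and $Q=34$. If not, (H2) or (H3) holds.

In every case, Lemma 7 applies. ∎

### 5.2 Joining a Pair

Call a pattern $\gamma$ *cut-like* if the function $X\mapsto\gamma(X)$ is submodular and
$$2\gamma(Z)\ge\gamma(A)+\gamma(B)\tag{2}$$
for any two distinct clusters $A,B$ of any partition $Z$.

**Proposition 9** Let $\Gamma$ be a finite set of patterns containing $d_{12}$. If all its patterns are cut-like, then $\mu_{ij}=\lambda_{ij}$ in every $\Gamma$-instance, and this value can be computed in polynomial time. Otherwise, $\mathrm{Pair}(\Gamma)$ is coNP-complete.

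**Proof** *Algorithm.* Symmetry and submodularity imply $\gamma(X)\ge0$. Let $\Pi$ have distinct clusters $U_i\ni i$ and $U_j\ni j$. Consider a term, the partition $Z$ that $\Pi$ induces on its arguments, and the sets $A,B$ of arguments placed in $U_i,U_j$.

Inequality (2) holds even if $A$ or $B$ is empty. For trivial $Z$, both sides vanish. Otherwise, an empty set can be replaced by a further cluster of $Z$ without lowering the right-hand side. Summing over the terms gives
$$2F(\Pi)\ge f(U_i)+f(U_j)\ge2\lambda_{ij}.$$
So $\mu_{ij}=\lambda_{ij}$, and this value is found by submodular minimization.

*Hardness.* The sign of the threshold is immaterial, as we can add a multiple of $d_{ij}$.

Firstly, suppose that $\mu_{ij}<\lambda_{ij}$ in some $\Gamma$-instance. Take a partition attaining $\mu_{ij}$ with the fewest clusters, and identify the nodes in each cluster. This yields a fixed instance $F_0$ on at least three nodes in which only the discrete partition $D$ attains $\mu_{ij}$.

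Given a graph $(W,E)$ with three terminals, identify the terminals with $i$, $j$ and a third node of $F_0$. Let $F=MF_0+\sum_{vw\in E}d_{vw}$. For a sufficiently large $M=O(|E|)$, the value $\mu_{ij}$ is $MF_0(D)$ plus the size of a minimum three-terminal cut. So the problem is coNP-hard. From now on, we may assume that $\mu_{ij}=\lambda_{ij}$ in all $\Gamma$-instances.

Secondly, suppose that $\gamma(X)+\gamma(Y)<\gamma(X\cap Y)+\gamma(X\cup Y)$ for some $\gamma\in\Gamma$. Let $g(p,v,w,q)$ be the term that places $p$ on $X\cap Y$, $v$ on $X\setminus Y$, $w$ on $Y\setminus X$ and $q$ on all other arguments. On bipartitions separating $i$ and $j$,
$$g(i,v,w,j)+g(j,v,w,i)=\begin{cases}\gamma(X)+\gamma(Y)&\text{if $v,w$ are separated,}\\ \gamma(X\cap Y)+\gamma(X\cup Y)&\text{otherwise.}\end{cases}$$
Summing over the edges $vw$ of a graph encodes maximum cut.

Thirdly, suppose that all patterns are submodular and that (2) fails for $\gamma,Z,A,B$. Place $i$ on $A$, $j$ on $B$ and a new node on each other cluster of $Z$. Add the same term with $i$ and $j$ exchanged. The discrete partition has value $2\gamma(Z)$. A bipartition separating $i$ and $j$ has value $\gamma(A\cup S)+\gamma(B\cup S)$ for a union $S$ of other clusters. Submodularity, applied to $A\cup S$ and the complement of $B\cup S$, bounds this from below by $\gamma(A)+\gamma(B)>2\gamma(Z)$. Hence, $\mu_{ij}<\lambda_{ij}$, contrary to our assumption. ∎

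Thus, any failure of bipartitions makes the exact condition for a pair intractable. For cohesive sets, the hardness extends all the way to the factor $2$ of Proposition 3.

**Proposition 10** Fix a rational $b$ with $1<b<2$. Consider cubic instances with a cohesive set $H$, with $\beta=b$, and with $F=2d_{ij}$ on all bipartitions, so that $\lambda_{ij}=2$. It is NP-hard to distinguish those in which every optimal solution separates $i$ and $j$ from those in which every optimal solution joins them.

**Proof** We reduce from 2-coloring a 3-uniform hypergraph. The set $H$ contains $t_0=i$, $t_1=j$ and $t_2$, with indices read modulo 3. It also contains five nodes $w_0,\dots,w_4$ for every vertex $w$. Let $C$ consist of the following triples:

1. $\{w_a,t_a,t_{a+1}\}$, for all $w$ and $0\le a\le4$;
2. $\{w_a,w_{a+1},t_a\}$ and $\{w_a,w_{a+1},t_{a+2}\}$, for all $w$ and $0\le a\le3$;
3. $\{x_0,y_4,z_2\}$, for every hyperedge $xyz$ in some fixed order.

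Let
$$F=2d_{ij}-r_{t_0t_1t_2}+\sum_{e\in C}r_e .$$
Doubling every $r$ leaves a non-negative function, so $H$ is cohesive. On bipartitions, $F=2d_{ij}$. Moreover, $\mu_{ij}=1$ if some partition separates $t_0,t_1,t_2$ pairwise and has $r_e=0$ for all $e\in C$. Otherwise, $\mu_{ij}=2$.

Suppose that $t_0,t_1,t_2$ are pairwise separated. The triples of the first kind require $w_a$ to lie with $t_a$ ("false") or with $t_{a+1}$ ("true"). Given this, the two triples of the second kind exclude exactly that $w_a,w_{a+1}$ are both true and that both are false. So the values alternate, and $w_0,w_2,w_4$ agree. A triple of the third kind meets three clusters exactly if its nodes are all true or all false. Hence, $\mu_{ij}=1$ if and only if the hypergraph is 2-colorable.

Finally, add the node $u$ of Lemma 2(b). Since $F\ge0$, all optimal solutions separate $i$ and $j$ if $\mu_{ij}=1<b$, and all join them if $\mu_{ij}=2>b$. ∎

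### 5.3 Relaxing the Sign Restriction

Fix $k\ge3$ and rational numbers $\eta_s,\zeta_s\ge0$ for $3\le s\le k$. We consider costs such that
$$c_{pq}+\sum_{e:\ pq\subsetneq e\subseteq H}\big(\zeta_{|e|}\,c_e^+-\eta_{|e|}\,c_e^-\big)\le0\qquad\text{for all pairs }pq\subseteq H.\tag{3}$$
Non-positive costs satisfy (3) for every choice of the parameters.

**Corollary 11** For instances of order $k$ with a given set $H$ satisfying (3), the following holds.

(a) Deciding $\mu\ge\beta$ takes polynomial time if $\eta_s<1/\binom s2$ for all $s$, $\zeta_3\ge\frac12$, and $\zeta_s>\frac1{s-1}$ for all $s\ge4$. Otherwise, it is coNP-complete.

(b) Deciding $\mu_{ij}\ge\beta$ takes polynomial time if $\eta_s=0$ and $\zeta_s\ge\frac12$ for all $s$. Otherwise, it is coNP-complete.

**Proof** Let $\kappa(Z)$ count the pairs separated by a partition $Z$ of $[s]$. Let $\Gamma$ consist of $d_{12}$ and the patterns given on non-trivial partitions by
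$$A_s=1-\eta_s\kappa,\qquad B_s=\zeta_s\kappa-1 .$$
If $-\sigma_{pq}$ denotes the left-hand side of (3), then
$$F=\sum_{pq}\sigma_{pq}d_{pq}+\sum_{|e|\ge3}\big(c_e^-A_{|e|}+c_e^+B_{|e|}\big),$$
where the last two patterns are applied to $e$. So costs satisfying (3) form a $\Gamma$-instance.

Conversely, take a $\Gamma$-instance with threshold $b$. Let $K$ be $b$ plus the sum of the maximum absolute values of all terms. Move every term of arity at least 3 to its own fresh nodes, one per argument, and connect each fresh node to its original by an edge term of weight $K$. Partitions that cut such an edge have loss at least $b$. The others correspond to the original partitions, so the answer is unchanged. The resulting costs satisfy (3) with equality on pairs inside a moved term, and all other pairs have non-positive cost. One attractive edge to an outside node gives $\beta=b$.

It remains to classify the patterns. On non-trivial partitions, $s-1\le\kappa\le\binom s2$. The lower value is attained exactly by bipartitions with a singleton, and the upper value exactly by the discrete partition.

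(a) If $\eta_s<1/\binom s2$, then $A_s$ is positive on all non-trivial partitions and hence tame. At equality, the discrete partition is free but no bipartition is, so $A_s$ is not tame. For larger $\eta_s$, it takes a negative value.

Likewise, $B_s$ is tame for $\zeta_s>\frac1{s-1}$ and takes a negative value for $\zeta_s<\frac1{s-1}$. At equality, the free non-trivial partitions are the bipartitions with a singleton. No pair is tied, so $B_s$ is tame exactly if $s=3$. Now apply Proposition 8.

(b) For $\eta_s=0$, the pattern $A_s$ is cut-like. For $\eta_s>0$, it violates (2) at the discrete partition.

The pattern $B_s$ satisfies (2), as coarsening cannot increase $\kappa$. Its value $B_s(X)$ depends only on $|X|$, with second differences $1-2\zeta_s$ at $|X|\in\{1,s-1\}$ and $-2\zeta_s$ in between. It is therefore submodular exactly if $\zeta_s\ge\frac12$. Now apply Proposition 9. ∎

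## 6 Conclusion

The reduction from partitions to bipartitions, which is exact for cohesive sets with linear costs, fails from order three on. It loses the sharp factors $2$ for a pair and $4/3$ for a whole subset.

The two exact conditions also differ in complexity. For finite pattern sets containing the attractive edge, and unless P = NP, the pair condition is tractable only if bipartitions are exact. The subset condition remains tractable for all tame patterns, which extends Corollary 22 of Stein et al. (2025) to mixed signs and to every fixed order.

Our results concern a given set $H$ and do not address the search for it. The exponent of the algorithm in Proposition 8 depends on the patterns, and we have not measured how many additional variables it fixes in practice.

## Appendix A. Reductions from Cut and Coding Problems

**Proof of Lemma 7** We use $\gamma$ as a constraint, giving it so large a weight that every non-free partition of its tuple costs at least the threshold $b>0$. Call a partition *feasible* if it satisfies all constraints. All other terms are edge terms. Thus, $\mu<b$ exactly if some non-trivial feasible partition cuts edge terms of total weight less than $b$.

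*(H1).* Take a graph $(W,E)$ with terminals $t_1,t_2,t_3$, and create an edge term for each edge. Add a set $A$ of $s+2$ new nodes. Impose $\gamma$ on all tuples of distinct nodes within $A\cup\{t_1,t_2,t_3\}$, and within $A\cup\{w\}$ for every $w\in W$.

Consider a feasible partition and one of these sets. If a pair $P'$ in it is joined, so is every pair $Q'$ in it with $|P'\cap Q'|=|P\cap Q|$. On five or more nodes, this relation connects all pairs, whether $|P\cap Q|$ is $0$ or $1$. So each set lies in one cluster or is split into singletons. In particular, if two terminals are joined, then $A$ lies in one cluster and the partition is trivial.

Conversely, every partition of $W$ that separates the terminals pairwise becomes feasible when the nodes of $A$ are added as singletons. The least weight of a non-trivial feasible partition is therefore the size of a minimum three-terminal cut.

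*(H2).* Given a graph $(W,E)$, use nodes $a,a'$, and nodes $w,w'$ for each $w\in W$. Impose $\gamma(a,w,w',a')$ for all $w$. The non-trivial feasible partitions are exactly the bipartitions that separate $a$ from $a'$ and every $w$ from $w'$. Add $d_{vw'}$ for every edge $vw$. This term equals $1$ exactly if $v$ and $w$ are on the same side. The least weight is $|E|$ minus the size of a maximum cut.

*(H3).* Given a homogeneous system over $\mathbb F_2$ in the variables $x_1,\dots,x_n$, use a node for each variable, a node $o$, and the edge terms $d_{ox_a}$. For every equation $x_{a_1}+\dots+x_{a_l}=0$, add fresh nodes $y_1,\dots,y_{l-1}$, put $y_0=y_l=o$, and impose $\gamma(o,y_{t-1},x_{a_t},y_t)$ for $1\le t\le l$.

Merging all clusters other than that of $o$ preserves feasibility, non-triviality and weight. So it suffices to consider bipartitions. Read the side of $o$ as $0$ and the other side as $1$. The constraints then say $y_t=y_{t-1}+x_{a_t}$. Feasible bipartitions thus correspond to non-zero solutions, and the least weight is the minimum distance.

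*(H4).* Here, $\gamma(p,v,w)=0$ exactly if $p$ is joined to $v$ or to $w$. Consider the available pattern
$$\gamma(2,1,4)+\gamma(3,1,4)+\gamma(1,2,3)+\gamma(4,2,3).$$
If $1$ and $4$ are joined, it vanishes only on the trivial partition. If they are separated, it vanishes exactly if each of their two clusters contains one of $2$ and $3$. So this pattern satisfies (H2). ∎
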